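\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand\bld[1]{\boldsymbol{#1}}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title[Kronecker sums and Lyapunov exponents]
{Matching Spectral Bounds for the Top Lyapunov Exponent of Bi-Linear It\^o Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every bi-linear It\^o system with constant $d$-by-$d$ coefficients, the excess of the top Lyapunov exponent over the average exponent is determined by finitely many stochastic Kronecker sums, up to factors depending only on $d$. One spectral abscissa is enough if all real combinations of the noise matrices have purely imaginary spectrum. As a consequence, when the coefficients are meromorphic in a parameter $\eps\downarrow 0$, the excess either vanishes or has order $\eps^q$ or $\eps^q/|\ln\eps|$, with $q$ rational.
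\end{abstract}

\maketitle

\section{Introduction}

The mean-square growth rate of a bi-linear stochastic system is an eigenvalue of a sum of Kronecker products. This paper uses such sums to estimate the almost sure growth rate.

A {\tt system} is a collection $S=(A,B_1,\ldots,B_m)$ of complex $d$-by-$d$ matrices. Its fundamental matrix solves the It\^o equation
\begin{equation}
\label{SDE}
dG(t)=AG(t)\,dt+\sum_{k=1}^m B_kG(t)\,dw_k(t),\qquad G(0)=I,
\end{equation}
with independent standard real Brownian motions $w_k$. Then $\bE\,\overline{G(t)}\otimes G(t)=e^{tC_{A,B}}$, where
$$
C_{A,B}=\overline{A}\otimes I+I\otimes A+\sum_{k=1}^m\overline{B}_k\otimes B_k
$$
is the continuous-time {\tt stochastic Kronecker sum} of Lototsky \cite{Lot}; see also \cite{FLW}. Almost sure stability is governed by the {\tt top Lyapunov exponent}
$$
\lambda=\lambda(S)=\lim_{t\to\infty}\frac1t\ln|G(t)|,
$$
which exists with probability one and is non-random.

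Throughout, $|\cdot|$ is the Euclidean norm of a vector or the induced norm of a matrix, and $\|\cdot\|_p$ is the $L^p$ norm of a random element. The spectral abscissa $\bld{\alpha}(T)$ is the largest real part of an eigenvalue of $T$. Hermitian matrices are ordered as quadratic forms. Unless stated otherwise, $c$ and $C$ are positive numbers that {\em depend only on $d$}, and $f\asymp g$ means $cg\le f\le Cg$.

A scalar part of $G$ can be found explicitly. Put
$$
\mu=\mu(S)=\frac1d\,\Re\tr\Big(A-\frac12\sum_kB_k^2\Big),\qquad b_k=\frac1d\,\Re\tr B_k .
$$
By the Liouville formula, $|\det G(t)|^{1/d}=\exp\big(\mu t+\sum_kb_kw_k(t)\big)$, so $\mu$ is the average of the $d$ Lyapunov exponents. Call $S$ {\tt unimodular} if $\mu$ and all $b_k$ vanish. The matrix $G^\circ=|\det G|^{-1/d}G$ is the fundamental matrix of the unimodular system $S^\circ$ given by
$$
A^\circ=A-\sum_kb_kB_k+\Big(\frac12\sum_kb_k^2-\mu\Big)I,\qquad B_k^\circ=B_k-b_kI .
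$$
The unknown quantity is therefore $\lambda-\mu=\lambda(S^\circ)$. Define
$$
\beta=\beta(S)=\bld{\alpha}(C_{A^\circ,B^\circ})=\lim_{t\to\infty}\frac1t\ln\bE|G^\circ(t)|^2 .
$$
Since $|G^\circ|\geq1$, the Jensen inequality gives
\begin{equation}
\label{Jensen}
0\le\lambda-\mu\le\beta/2 .
\end{equation}

Lower bounds are harder. The Furstenberg--Khasminskii formula \cite{Kh} involves an invariant measure on projective space that is rarely known, and Furstenberg's theorem \cite{Fur} gives only strict positivity. Asymptotic results are available for particular structures, such as small noise in the plane \cite{AM}, nilpotent drift \cite{PW}, and strong skew-symmetric noise \cite{ACW}. Certain two-dimensional models have an inverse logarithmic singularity in place of a power law \cite{CGG,DSS}. Papers \cite{BBP,BW,LLZ} obtain quantitative lower bounds, for nonlinear equations as well, under H\"ormander conditions and with constants that depend on the vector fields.

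Two more numbers are needed to reverse \eqref{Jensen}. The first involves only the noise:
$$
\sigma=\sigma(S)=\max\Big\{\bld{\alpha}\Big(\sum_kh_kB_k^\circ\Big):\ \bld{h}\in\bR^m,\ |\bld{h}|=1\Big\}.
$$
The second comes from the main result of \cite{Lot}. Let
$$
L(X)=(A^\circ)^*X+XA^\circ+\sum_k(B_k^\circ)^*XB_k^\circ .
$$
By \cite[Theorem 1.1]{Lot}, $\beta$ lies between the smallest and the largest eigenvalues of $L(I)$. These bounds depend on the basis. Call a matrix $X>0$ {\tt admissible} if $L(X)\le2\beta X$. This means that, in a basis where the form $\bld{x}^*X\bld{x}$ is Euclidean, the upper bound of \cite{Lot} is within a factor of two of the truth. If $\beta>0$, put
$$
\kappa=\kappa(S)=\sup\big\{\bld{\alpha}(Y^{-1}X)\,\bld{\alpha}(X^{-1}Y):\ X,Y\ \text{admissible}\big\}\in[1,\infty];
$$
if $\beta=0$, put $\kappa=1$. For $\beta>0$, Proposition \ref{prop-kappa} shows that $\kappa$ is finite, and attained, exactly when $S$ is {\tt irreducible}, that is, when its matrices have no common invariant subspace other than $0$ and $\bC^d$.

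\begin{theorem}
\label{th-main}
For every $m$ and all $A,B_1,\ldots,B_m\in\bC^{d\times d}$,
\begin{gather}
\label{main1}
\frac{c\,\beta}{\ln(e\kappa)}\le\lambda-\mu\le\frac{\beta}{2},\\
\label{main2}
(\lambda-\mu)+\sigma^2\asymp\beta .
\end{gather}
\end{theorem}

In particular, $\lambda-\mu\asymp\beta$ whenever $\sigma=0$. With an arbitrary $A$, this covers skew-Hermitian matrices $B_k$, strictly lower triangular matrices $B_k$, and a single noise matrix with purely imaginary spectrum.

In general $\lambda-\mu$ can be much smaller than $\beta$. Its order is then given by a number $\Lambda(S)$, defined by induction on the dimension. If $\kappa\le2^d$, which includes the case $d=1$, put $\Lambda(S)=\beta$. Otherwise choose a basis and a number $j\in\{1,\ldots,d-1\}$ as follows.
\begin{itemize}
\item If $\kappa=\infty$, let the first $j$ basis vectors span a common invariant subspace.
\item If $\kappa<\infty$, take a pair $X,Y$ attaining $\kappa$. Choose a basis in which these forms are $Y=I$ and $X=\mathrm{diag}(x_1,\ldots,x_d)$ with $x_1\le\cdots\le x_d$, and let $j$ maximize $x_{j+1}/x_j$.
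\end{itemize}
Cut $A^\circ$ and $B_k^\circ$ into blocks $A_{il}$ and $B_{k,il}$, $i,l\in\{1,2\}$, according to $\bC^d=\bC^j\oplus\bC^{d-j}$. Define two smaller systems
\begin{equation}
\label{split}
S_1=\Big(A_{11}-\sum_kB_{k,12}B_{k,21},\ (B_{k,11})_{k\le m}\Big),\quad
S_2=\big(A_{22},\ (B_{k,22})_{k\le m}\big),
\end{equation}
and put
\begin{equation}
\label{Lambda}
\Lambda(S)=\frac{\beta(S)}{\ln(e\kappa(S))}+|\mu(S_1)-\mu(S_2)|+\Lambda(S_1)+\Lambda(S_2).
\end{equation}
The construction is algebraic, apart from the logarithms, and ends after at most $d-1$ splittings.

\begin{theorem}
\label{th-order}
For every system $S$, and all choices made in the construction,
$$
\lambda(S)-\mu(S)\asymp\Lambda(S).
$$
\end{theorem}

\begin{corollary}
\label{cor-laws}
Let the entries of $S(\eps)$ be functions of $\eps$ that are meromorphic at $0$. As $\eps\downarrow0$ through real values, either $\lambda-\mu=0$ for all small $\eps$, or there is a rational number $q$ such that
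$$
\lambda-\mu\asymp\eps^q\qquad\text{or}\qquad\lambda-\mu\asymp\frac{\eps^q}{|\ln\eps|}.
$$
Here the constants depend on the family. If $\sigma=0$ for all small $\eps$, then the logarithm does not occur. If $\sigma=0$ for all small $\eps$, or $S(\eps)$ is irreducible for all small $\eps$, then $q$ is determined by $\beta\asymp\eps^q$.
\end{corollary}

The two theorems require no non-degeneracy and no bound on the coefficients. This is why one statement covers small noise, large noise, fast rotation and resonances. To the best of our knowledge, neither matching bounds for all systems of a given dimension nor a complete list of the possible scaling laws was known before. Related comparisons have been proved in other settings: Drogin \cite{Dr} approximates the top exponent of large block Anderson models by an explicit eigenvalue, and Fujiwara and Tanaka \cite{FT} compare drift with joint minimal displacement for groups acting on hyperbolic spaces.

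The proofs rely on observing $G$ at an independent exponential time with mean of order $1/\beta$. The second moments of the resulting matrix are given by the resolvent of the Kronecker sum, which is a rational function of bounded degree. This leads to an anti-concentration estimate whose constants do not depend on the coefficients, in the spirit of the Tur\'an--Nazarov inequality for exponential polynomials \cite{Naz}. Other borrowed ideas are credited where they are used.

Section \ref{secDT} studies products of independent matrices that satisfy such an estimate. Section \ref{secCT} establishes the estimate for \eqref{SDE} and proves \eqref{main1}. Section \ref{secSp} analyzes the splitting \eqref{split} and completes the proofs. Section \ref{secEx} contains examples.

\section{Discrete-Time Systems}
\label{secDT}

Let $K\ge1$. Call a random $d$-by-$d$ matrix $Z$ {\tt $K$-regular} if $|\det Z|=1$, $\bE|Z|^2\le K$, and, for all non-random invertible $U,V$, the variable $\omega=|UZV|^2$ satisfies
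\begin{equation}
\label{reg}
\bE\omega^2\le K(\bE\omega)^2,\qquad
\bE\exp\Big(\frac1K\Big|\ln\frac{\omega}{\bE\omega}\Big|\Big)\le K .
\end{equation}
In this section, constants depend on $d$ and $K$. For independent copies $Z_i$ of $Z$, put
$$
P_n=Z_n\cdots Z_1,\qquad D_n=\ln|P_n|\geq 0,\qquad \gamma=\gamma(Z)=\lim_{n\to\infty}\frac{\bE D_n}{n},
$$
with $P_0=I$. The sequence $\bE D_n$ is subadditive, so $0\le\gamma n\le\bE D_n\le Cn$.

The second half of the next proof is a version of the inequalities of Bochi \cite{Bo} for the joint spectral radius and of Morris \cite{Mo} for moments of matrix products.

\begin{proposition}
\label{prop-conc}
If $Z$ is $K$-regular, then $\|D_n-\gamma n\|_4\le C\sqrt n$ for all $n$.
\end{proposition}

\begin{proof}
Let $\bE_i$ denote integration in $Z_i$ only. Freeze the other factors. Then \eqref{reg} and the Jensen inequality give
$$
\bE_i\exp\big(2|D_n-\bE_iD_n|/K\big)\le K^2 .
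$$
The martingale differences of $D_n-\bE D_n$ are $\bE(D_n-\bE_iD_n\,|\,Z_1,\ldots,Z_i)$. Conditionally on $Z_1,\ldots,Z_{i-1}$, they have mean zero and satisfy the same exponential bound. Therefore
\begin{equation}
\label{mgf}
\bE e^{p(D_n-\bE D_n)}\le e^{C_0p^2n},\qquad |p|\le1/K .
\end{equation}
Taking $p=\pm1/(K\sqrt n)$ gives $\|D_n-\bE D_n\|_4\le C\sqrt n$. It remains to bound the non-negative subadditive sequence $a(n)=\bE D_n-\gamma n$.

Fix $n$, and put $p=1/(K\sqrt n)\le1$ and $g=p\gamma+(C_0+1)p^2$. By \eqref{mgf}, the series
$$
\varphi(\bld{x})=\sum_{k\ge0}e^{-gk}\,\bE|P_k\bld{x}|^p
$$
converges locally uniformly. The function $\varphi$ is homogeneous of degree $p$, and
$$
\varphi(\bld{x})\ge|\bld{x}|^p,\qquad \bE\varphi(P_n\bld{x})\le e^{gn}\varphi(\bld{x}).
$$
Among the matrices with columns in the compact set $\{\varphi\le1\}$, choose one with the largest modulus of the determinant, and let $T$ be its inverse. By Cramer's rule, $|(T\bld{x})_i|^p\le\varphi(\bld{x})$. Hence $\bE|(TP_nT^{-1})_{il}|^p\le e^{gn}$ for all $i,l$, and
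$$
\bE|TP_nT^{-1}|^p\le d^2e^{gn}\le Ce^{p\gamma n}.
$$
By the singular value decomposition, after a unitary change of basis this inequality holds with $T=\mathrm{diag}(t_1,\ldots,t_d)$, $t_i>0$. The numbers $W_{il}=\bE|(P_n)_{il}|^p$ then satisfy
\begin{equation}
\label{twob}
W_{il}\le Ce^{p\gamma n}(t_l/t_i)^p,\qquad W_{il}\le \bE|P_n|^p\le Ce^{p\gamma n+pa(n)} .
\end{equation}

Let $N=4d^2$. Since $p\le 1$, independence gives
$$
\bE|P_{Nn}|^p\le\sum_{i_0,\ldots,i_N}W_{i_0i_1}\cdots W_{i_{N-1}i_N}.
$$
Every path $i_0,\ldots,i_N$ decomposes into cycles and at most $d-1$ other steps. On the cycles use the first bound in \eqref{twob}, where the ratios cancel. On the other steps use the second bound. The result is
$$
e^{p\bE D_{Nn}}\le\bE|P_{Nn}|^p\le Ce^{p\gamma Nn+(d-1)pa(n)},
$$
that is, $a(Nn)\le(d-1)a(n)+C\sqrt n$. As $\sqrt N=2d$ and $a(1)\le C$, induction yields $a(N^i)\le CN^{i/2}$. Writing $n$ in base $N$ and using subadditivity, we get $a(n)\le C\sqrt n$.
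\end{proof}

Continuity of $\gamma$ for compactly supported laws is a theorem of Avila, Eskin and Viana \cite{AEV}; see \cite{LV,TV} for pointwise moduli of continuity. We need a uniform estimate for regular matrices, which may be unbounded.

\begin{proposition}
\label{prop-pert}
Let $Z,Z'$ be $K$-regular matrices on the same probability space, and let $\bE|Z-Z'|\le\delta$. Then
$$
|\gamma(Z)-\gamma(Z')|\le\frac{C}{\ln(e+1/\delta)} .
$$
\end{proposition}

\begin{proof}
We may assume that $\delta$ is small and positive. Let $(Z_i,Z_i')$ be independent copies of the pair. For $n=2^J$ and $\gamma=\gamma(Z)$, put
$$
F=\max_{0\le i\le l\le n}\big(\ln|Z_l\cdots Z_{i+1}|-\gamma(l-i)\big).
$$
Every interval of indices is a disjoint union of dyadic intervals, at most two of each length. There are $2^{J-s}$ dyadic intervals of length $2^s$. By Proposition \ref{prop-conc},
$$
\|F\|_4\le C\sum_{s=0}^J2^{(J-s)/4}\,2^{s/2}\le C\sqrt n .
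$$
Thus, with probability at least $1/2$, both $F\le C_1\sqrt n$ and $\sum_{i\le n}|Z_i'-Z_i|\le4n\delta$. Write $Z_i'=Z_i+(Z_i'-Z_i)$ and expand the product. Since $\gamma\ge0$,
$$
|Z_n'\cdots Z_1'|\le e^{\gamma n+F}\prod_{i=1}^n\big(1+e^F|Z_i'-Z_i|\big).
$$
Let $n$ be the largest power of two with $4n\delta e^{C_1\sqrt n}\le1$, so that $\sqrt n\ge c\ln(1/\delta)$. With probability at least $1/2$,
$$
\ln|Z_n'\cdots Z_1'|\le\gamma n+C_1\sqrt n+1 .
$$
By Proposition \ref{prop-conc}, the left side exceeds $\gamma(Z')n-C\sqrt n$ with probability at least $3/4$. So $\gamma(Z')\le\gamma(Z)+C/\sqrt n$. Now exchange $Z$ and $Z'$.
\end{proof}

The lower bound on $\gamma$ uses the geometry of positive definite matrices. Let $\dist(X,Y)$ be the Frobenius norm of $\ln(Y^{-1/2}XY^{-1/2})$. This is a complete metric of non-positive curvature, and the maps $X\mapsto T^*XT$, with $T$ invertible, are isometries \cite[Chapter 6]{Bh}. In such a space, a random point $\Xi$ with finite second moment has a {\tt barycenter} $b(\Xi)$. By \cite[Propositions 4.3, 4.4 and Theorem 6.3]{St}, for every point $X$,
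\begin{gather}
\label{var}
\bE\dist^2(\Xi,X)\ge\dist^2(b(\Xi),X)+\bE\dist^2(\Xi,b(\Xi)),\\
\label{contr}
\dist(b(\Xi),b(\Xi'))\le\bE\dist(\Xi,\Xi').
\end{gather}
The use of harmonic maps to obtain diffusive lower bounds for random walks is well known \cite{IKN,LP}. The discounted version below needs no symmetry of the walk.

\begin{theorem}
\label{th-dt}
Let $Z$ be $K$-regular and let $\ell\ge1$. Assume that
\begin{itemize}
\item[(i)] $\bE|TZT^{-1}|^2\ge1+1/K$ for every invertible $T$;
\item[(ii)] $\bE|\bld{u}^*Z\bld{v}|^2\ge e^{-\ell}$ for all unit vectors $\bld{u},\bld{v}$.
\end{itemize}
Then $\gamma\ge c/\ell$.
\end{theorem}

\begin{proof}
{\em Step 1: an upper bound on $\bE D_k$.} Given invertible $U,V$, let $\bld{u}$ be a top right singular vector of $U$ and $\bld{v}$ a top left singular vector of $V$. Then $|UZV|\ge|U|\,|V|\,|\bld{u}^*Z\bld{v}|$. By \eqref{reg} and (ii),
$$
\bE\ln|UZV|\ge\tfrac12\ln\bE|UZV|^2-C\ge\ln|U|+\ln|V|-C_2\ell .
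$$
Hence $\bE D_{i+1+k}\ge\bE D_i+\bE D_k-C_2\ell$. Iterating this inequality and passing to the limit gives
\begin{equation}
\label{glue}
\bE D_k\le\gamma(k+1)+C_2\ell .
\end{equation}

{\em Step 2: a lower bound on $\bE D_k^2$.} For $Y>0$, put $\omega=|Y^{1/2}ZY^{-1/2}|^2\geq1$. By (i), \eqref{reg} and the Paley--Zygmund inequality, $\bP(\omega\ge1+1/(2K))\ge c$. Since $\dist(Z^*YZ,Y)\ge\ln\omega$,
\begin{equation}
\label{energy}
\bE\dist^2(Z^*YZ,Y)\ge c\quad\text{for all }Y>0 .
\end{equation}

Let $n\ge2$ and $s=1-1/n$. Let $\Xi_Y$ equal $Z^*YZ$ with probability $s$ and $I$ otherwise, the choice being independent of $Z$. By \eqref{contr}, the map $Y\mapsto b(\Xi_Y)$ is a strict contraction. Let $Y$ be its fixed point. By \eqref{var} and \eqref{energy}, for every $X>0$,
$$
s\,\bE\dist^2(Z^*YZ,X)+(1-s)\dist^2(I,X)\ge\dist^2(Y,X)+cs .
$$
Take $X=(P_kP_k^*)^{-1}$ with $P_k$ independent of $Z$. Apply the isometry $X\mapsto P_k^*XP_k$ and average. With
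$$
u_k=\bE\dist^2(P_k^*YP_k,I),\qquad v_k=\bE\dist^2(P_k^*P_k,I),
$$
this gives $su_{k+1}+(1-s)v_k\ge u_k+cs$. The numbers $u_k$ grow at most quadratically, so we can multiply by $s^k$ and sum over $k\geq 0$. Also $v_k\le C\bE D_k^2$, because $|\det P_k|=1$. Therefore
\begin{equation}
\label{diff}
(1-s)\sum_{k\ge0}s^k\,\bE D_k^2\ge cn .
\end{equation}

{\em Step 3: comparison.} Let $0<\eta\le1/2$ and $n=\lceil\ell^2/\eta^2\rceil$. Suppose that $\gamma\le\eta/\sqrt n$. By \eqref{glue} and Proposition \ref{prop-conc},
$$
\bE D_k\le C\eta\sqrt n\,(1+k/n),\qquad\|D_k\|_4\le C\sqrt n\,(1+k/n).
$$
The H\"older inequality gives
$$
\bE D_k^2\le(\bE D_k)^{2/3}\|D_k\|_4^{4/3}\le C\eta^{2/3}n(1+k/n)^2 .
$$
So the left side of \eqref{diff} is at most $C\eta^{2/3}n$. This is impossible for a small enough $\eta=\eta(d,K)$. For that $\eta$ we have $\gamma>\eta/\sqrt n\ge c/\ell$.
\end{proof}

\section{Continuous-Time Systems}
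\label{secCT}

In this section $S$ is unimodular, and constants again depend only on $d$. By the It\^o formula, $e^{tL}X=\bE\,G^*(t)XG(t)$. The operator $L$ is adjoint to $C_{A,B}$ and has spectral abscissa $\beta$. Since $e^{tL}$ preserves the cone of non-negative matrices, $\beta$ is an eigenvalue, by the Perron--Frobenius theorem \cite{SV}.

A change of variables $\bld{x}\mapsto T\bld{x}$ conjugates the system and leaves $\lambda,\beta,\sigma,\kappa$ unchanged. With $T=X^{1/2}$, it turns a given form $X>0$ into $I$. Replacing $(A,B_k)$ by $(aA,\sqrt aB_k)$, $a>0$, multiplies $\lambda,\beta,\sigma^2$ by $a$ and preserves $\kappa$.

\begin{proposition}
\label{prop-trace}
If $r>0$ and $L(I)\le rI$, then
\begin{equation}
\label{herm}
\sum_k|B_k+B_k^*|^2\le2dr,\qquad L(I)\ge-(d-1)rI,
\end{equation}
and, for every $p\ge1$,
\begin{equation}
\label{mom}
\bE|G(t)\bld{v}|^{2p}\le e^{dp^2rt}|\bld{v}|^{2p}.
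\end{equation}
\end{proposition}

\begin{proof}
Since $\mu=0$,
$$
\tr L(I)=\sum_k\big(\Re\tr B_k^2+\tr B_k^*B_k\big)=\frac12\sum_k\tr(B_k+B_k^*)^2\ge0 .
$$
The eigenvalues of $L(I)$ are at most $r$, and \eqref{herm} follows. For $\bld{x}=G(t)\bld{v}$, the drift of $|\bld{x}|^{2p}$ is
$$
p|\bld{x}|^{2p-2}\bld{x}^*L(I)\bld{x}+\frac{p(p-1)}2|\bld{x}|^{2p-4}\sum_k\big(\bld{x}^*(B_k+B_k^*)\bld{x}\big)^2 .
$$
It does not exceed $dp^2r|\bld{x}|^{2p}$, which gives \eqref{mom}.
\end{proof}

The proposition does not restrict the skew-Hermitian parts of the coefficients. All estimates below have to be uniform with respect to these parts.

Let $\tau_r$ be an exponential random variable with mean $1/r$, independent of the Brownian motions. For $r>\beta$, put
$$
R_rX=r(r-L)^{-1}X=\bE\,G^*(\tau_r)XG(\tau_r).
$$

\begin{proposition}
\label{prop-res}
Let $X\ge0$ and $r>\beta$. Then
\begin{equation}
\label{res1}
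L(R_rX)\le rR_rX,\qquad X\le d\,R_rX .
\end{equation}
If also $2\beta\le r\le r'\le Nr$, then
\begin{equation}
\label{res2}
N^{-1}R_{r'}X\le R_rX\le C(d,N)\,R_{r'}X .
\end{equation}
\end{proposition}

\begin{proof}
By continuity we may assume $X>0$. The identity $L(R_rX)=r(R_rX-X)$ gives the first inequality in \eqref{res1}. In a basis where $R_rX=I$, \eqref{herm} reads $r(I-X)\ge-(d-1)rI$, which is the second one.

The left inequality in \eqref{res2} follows by comparing the exponential densities. For the right one, rescale so that $r=1$, fix $\bld{v}$, and put
$$
f(z)=\int_0^\infty e^{-zt}\,\bld{v}^*(e^{tL}X)\bld{v}\,dt=\frac{P(z)}{Q(z)},\qquad \Re z>1/2 .
$$
Here $Q$ is the characteristic polynomial of $L$, and $P$ is a polynomial of degree less than $d^2$. Let $z$ lie on the segment $[r',r'+\mathrm{i}]$. Since $e^{tL}X\geq0$, we have $|f(z)|\le f(r')$. Every root $\zeta$ of $Q$ has $\Re\zeta\le1/2$, so
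$$
|z-\zeta|\le N+|1-\zeta|\le(2N+1)|1-\zeta| .
$$
Hence $|P(z)|\le(2N+1)^{d^2}|Q(1)|f(r')$ on the segment. Lagrange interpolation at $d^2$ equally spaced points of the segment gives $|P(1)|\le C(d,N)|Q(1)|f(r')$. Thus $f(1)\le C(d,N)f(r')$, as required.
\end{proof}

The next proposition is the anti-concentration estimate. Its last step is the standard passage from a reverse H\"older inequality to negative moments for martingales with bounded relative jumps; cf.\ \cite{DM}.

\begin{proposition}
\label{prop-small}
Let $r>0$, $r\ge16d\beta$, $X\ge0$, and $\bld{x}(t)=G(t)\bld{v}$. Then $\omega=\bld{x}^*(\tau_r)X\bld{x}(\tau_r)$ satisfies
\begin{equation}
\label{small}
\bE\omega^2\le C(\bE\omega)^2,\qquad\bP(\omega<\eta\,\bE\omega)\le C\eta^c\quad(0<\eta<1).
\end{equation}
\end{proposition}

\begin{proof}
It is enough to consider $\bld{v}\ne0$ and, by approximation, $X>0$. Write $q_r(\bld{x})=\bld{x}^*(R_rX)\bld{x}$, so that $\bE\omega=q_r(\bld{v})$.

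{\em Step 1: the second moment.} Let $\rho=r/(8d)\ge2\beta$. By \eqref{res1}, $\omega\le d\,q_\rho(\bld{x}(\tau_r))$. Inequality \eqref{mom}, in a basis where $R_\rho X=I$, gives $\bE q_\rho(\bld{x}(t))^2\le e^{rt/2}q_\rho(\bld{v})^2$. By \eqref{res2},
$$
\bE\omega^2\le2d^2q_\rho(\bld{v})^2\le Cq_r(\bld{v})^2 .
$$

{\em Step 2: a martingale with bounded relative jumps.} Put $r_j=2^jr$. Let $\theta_j$ be exponential with rate $r_j$, and let $\chi_j$ be fair coins with values $0,1$. Take all of them independent of each other and of the Brownian motions. The identity for Laplace transforms
$$
\frac{r_j}{r_j+z}=\Big(\frac12+\frac12\,\frac{r_j}{r_j+z}\Big)\frac{r_{j+1}}{r_{j+1}+z}
$$
shows that $\sum_{i\ge j}\chi_i\theta_i$ is exponential with rate $r_j$. So we may take $\tau_r=\sum_{i\ge0}\chi_i\theta_i$.

Reveal $\omega$ in stages $j=0,1,\ldots$, using a new time variable $s$. Stage $j$ starts with a pause of length one, during which $\bld{x}$ is frozen. At the end of the pause, $\chi_j$ is revealed. If $\chi_j=0$, the stage ends. If $\chi_j=1$, the process $\bld{x}$ runs and is observed until a clock rings, after time $\theta_j$. Let $\mathcal F_s$ be the resulting filtration, and put $V_s=\bE(\omega|\mathcal F_s)$ and $V_\infty=\omega$.

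Let $\bld{x}$ denote the current position. By the Markov property and the lack of memory of the clocks, $V_s=q_{r_j}(\bld{x})$ during the pause of stage $j$. During the run,
$$
V_s=\tilde q_j(\bld{x}):=\bld{x}^*\big(R_{r_j}R_{r_{j+1}}X\big)\bld{x}.
$$
The resolvent identity gives $R_{r_j}R_{r_{j+1}}=2R_{r_j}-R_{r_{j+1}}$. Together with Proposition \ref{prop-res}, it yields
$$
d^{-1}q_{r_{j+1}}\le\tilde q_j\le2q_{r_j}\le Cq_{r_{j+1}} .
$$
These three forms are therefore comparable. The martingale $V$ jumps only when a coin is revealed or a clock rings, and so
\begin{equation}
\label{jump}
V_s\ge c\,V_{s-}.
\end{equation}
During stage $j$, the density of the remaining running time is at most twice the density of $\tau_{r_j}$. Step 1, with $r_j$ in place of $r$, now gives
\begin{equation}
\label{RH}
\bE(\omega^2|\mathcal F_s)\le C_3V_s^2 .
\end{equation}
By right continuity, \eqref{RH} also holds at stopping times.

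{\em Step 3: the lower tail.} Put $T_0=0$ and $T_{i+1}=\inf\{s>T_i:V_s\le V_{T_i}/2\}$. On $\{T_i<\infty\}$, optional stopping, the Cauchy--Schwarz inequality and \eqref{RH} give
$$
V_{T_i}\le\tfrac12V_{T_i}+V_{T_i}\big(C_3\,\bP(T_{i+1}=\infty|\mathcal F_{T_i})\big)^{1/2}.
$$
Hence $\bP(T_i<\infty)\le(1-1/(4C_3))^i$. By \eqref{jump}, there is $c_1=c_1(d)\in(0,1/2]$ such that $V_{T_{i+1}}\ge c_1V_{T_i}$, whether or not $T_{i+1}$ is finite. So $\omega\ge c_1^iV_0$ on $\{T_i=\infty\}$. Since $V_0=\bE\omega$, \eqref{small} follows.
\end{proof}

\begin{corollary}
\label{cor-reg}
If $\rho>0$, $L(I)\le\rho I$ and $r\ge16d^2\rho$, then $Z=G(\tau_r)$ is $K$-regular with $K=K(d)$. Moreover, $\gamma(Z)=\lambda/r$, and the spectral radius of $\bE\,\overline{Z}\otimes Z$ is $r/(r-\beta)$.
\end{corollary}

\begin{proof}
Inequality \eqref{mom} bounds $\bE|Z|^2$. Viewed as a vector in $\bC^{d^2}$, the matrix $G(t)$ solves the unimodular system $(I\otimes A,I\otimes B_k)$, which has the same $\beta\le\rho$. Apply Proposition \ref{prop-small} to that system, with the squared Frobenius norm of $UZV$ as the quadratic form in $Z$. The Frobenius and operator norms are equivalent, so \eqref{reg} follows.

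A product of $n$ independent copies of $Z$ has the law of $G$ at the sum of $n$ independent copies of $\tau_r$. Hence $\gamma(Z)=\lambda/r$. Finally, $\bE\,\overline{Z}\otimes Z=r(r-C_{A,B})^{-1}$, and $\beta$ is an eigenvalue of $C_{A,B}$ with the largest real part.
\end{proof}

\begin{theorem}
\label{th-ct}
Every unimodular system satisfies $\lambda\ge c\beta/\ln(e\kappa)$.
\end{theorem}

\begin{proof}
We may assume $\beta=1$ and $\kappa<\infty$. By \eqref{res1}, $R_2X$ is admissible for every $X>0$. Choose a basis in which $I$ is admissible, and put $r=32d^2$ and $Z=G(\tau_r)$. By Corollary \ref{cor-reg}, $Z$ is $K$-regular, and we may take $K\ge r$. It remains to check the two conditions of Theorem \ref{th-dt}.

The number $\bE|TZT^{-1}|^2$ is at least the norm of a matrix similar to $\bE\,\overline{Z}\otimes Z$. So it is at least $r/(r-1)$, which gives (i).

For a unit vector $\bld{u}$, the matrix $X=R_2(\bld{u}\bld{u}^*)$ is a limit of admissible matrices, and $|X|\ge1/d$ by \eqref{res1}. Since $I$ is admissible, the definition of $\kappa$ gives $X\ge I/(d\kappa)$. By \eqref{res2}, for every unit vector $\bld{v}$,
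$$
\bE|\bld{u}^*Z\bld{v}|^2=\bld{v}^*R_r(\bld{u}\bld{u}^*)\bld{v}\ge c/\kappa .
$$
This is (ii) with $\ell=C\ln(e\kappa)$.
\end{proof}

Theorem \ref{th-ct} applied to $S^\circ$, together with \eqref{Jensen}, proves \eqref{main1}.

\section{Splitting of the Stochastic Kronecker Sum}
\label{secSp}

Let $S$ be unimodular. The aim is to show that a system with large $\kappa$ is close to a block triangular system, and that the two have nearly the same $\lambda$, $\beta$ and $\sigma$.

\begin{proposition}
\label{prop-kappa}
Let $\beta>0$. If $S$ is irreducible, then $\kappa$ is finite and attained. Otherwise $\kappa=\infty$.
\end{proposition}

\begin{proof}
Let $X\ge0$ and $H=2\beta X-L(X)\ge0$. If $X\bld{v}=0$, then
$$
0\le\bld{v}^*H\bld{v}=-\sum_k|X^{1/2}B_k\bld{v}|^2 .
$$
So $XB_k\bld{v}=0$ for all $k$, and $H\bld{v}=0$. These equalities imply $XA\bld{v}=0$. Thus $\ker X$ is a common invariant subspace. For an irreducible system it follows that the admissible matrices of trace one form a compact set, which is non-empty by \eqref{res1}.

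Conversely, let $\Pi$ be the orthogonal projection whose kernel is a non-trivial common invariant subspace. Then $R_{2\beta}\Pi$ is non-zero, vanishes on that subspace, and is a limit of admissible matrices. So $\kappa=\infty$.
\end{proof}

The notion of closeness in the next proposition includes an It\^o correction. It is this correction that makes the estimate insensitive to large skew-Hermitian parts.

\begin{proposition}
\label{prop-close}
Let $S$ and $S'=(A',B_1',\ldots,B_m')$ be unimodular, and let $L(I)\le2I$. Put
$$
E_k=B_k-B_k',\qquad E_0=A-A'-\sum_{k=1}^mB_k'E_k,\qquad\delta^2=\sum_{k=0}^m|E_k|^2 .
$$
If $\delta\le N$, then
$$
|\lambda(S)-\lambda(S')|+|\beta(S)-\beta(S')|+|\sigma(S)^2-\sigma(S')^2|\le\frac{C(d,N)}{\ln(e+1/\delta)} .
$$
\end{proposition}

\begin{proof}
Constants in this proof depend on $d$ and $N$, and primes refer to $S'$. Put $H_k=B_k'+(B_k')^*$. By \eqref{herm}, $\sum_k|H_k|^2\le C$. Direct computation gives
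$$
L(I)-L'(I)=E_0+E_0^*+\sum_{k=1}^m\big(H_kE_k+E_k^*H_k+E_k^*E_k\big),
$$
so $L'(I)\le CI$. Since $|(G')^{-1}|\le|G'|^{d-1}$, \eqref{mom} bounds the moments of any fixed order of $G(t)$, $G'(t)$ and $G'(t)^{-1}$ by $Ce^{Ct}$. By the It\^o formula,
$$
d\big((G')^{-1}G\big)=(G')^{-1}\Big(E_0\,dt+\sum_{k=1}^mE_k\,dw_k\Big)G .
$$
The Burkholder--Davis--Gundy inequality gives $\|G'(t)^{-1}G(t)-I\|_4\le C\delta e^{Ct}$. Hence $\|G(t)-G'(t)\|_2\le C\delta e^{Ct}$.

Fix a large $r=r(d,N)$, and put $Z=G(\tau_r)$ and $Z'=G'(\tau_r)$. Then $\|Z-Z'\|_2\le C\delta$, and Corollary \ref{cor-reg} applies to both matrices. Proposition \ref{prop-pert} gives the estimate for $\lambda$.

For $\beta$ and $\sigma$ we use Henrici's perturbation bound \cite{He} in the following form. If $n$-by-$n$ matrices satisfy $|T+T^*|\le C$ and $|T-T'|\le C\delta$, then their spectra are within Hausdorff distance $C\delta^{1/n}$. Indeed, the strictly triangular part of a Schur form of $T$ is bounded in terms of $T+T^*$. So $|(z-T)^{-1}|\le C(\Delta^{-1}+\Delta^{-n})$, where $\Delta$ is the distance from $z$ to the spectrum of $T$. This norm is at least $c/\delta$ at an eigenvalue $z$ of $T'$. The same argument applies with $T$ and $T'$ exchanged.

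Applied to $\bE\,\overline{Z}\otimes Z$ and $\bE\,\overline{Z'}\otimes Z'$, this bound gives $|\beta-\beta'|\le C\delta^{1/d^2}$. Applied to $\sum_kh_kB_k$ and $\sum_kh_kB_k'$, it gives $|\sigma-\sigma'|\le C\delta^{1/d}$. Finally, $\sigma\le C$ by \eqref{herm}.
\end{proof}

Now let $\kappa>2^d$, and use the basis and the blocks from \eqref{split}. Define $S'$ by
$$
A'=\begin{pmatrix}A_{11}-\sum_kB_{k,12}B_{k,21}&A_{12}\\0&A_{22}\end{pmatrix},\qquad
B_k'=\begin{pmatrix}B_{k,11}&B_{k,12}\\0&B_{k,22}\end{pmatrix}.
$$
Its diagonal blocks are $S_1$ and $S_2$. It is unimodular, because $\tr B_k'=\tr B_k$ and $\tr(B_k')^2=\tr B_k^2-2\tr(B_{k,12}B_{k,21})$.

\begin{proposition}
\label{prop-split}
If $\kappa>2^d$, then
$$
|\lambda(S)-\lambda(S')|+|\beta(S)-\beta(S')|+|\sigma(S)^2-\sigma(S')^2|\le\frac{C\beta(S)}{\ln(e\kappa(S))} .
$$
\end{proposition}

\begin{proof}
If $\kappa=\infty$, then $S'=S$. Otherwise rescale so that $\beta=1$. Both $I$ and the diagonal matrix $X=\mathrm{diag}(X_1,X_2)$ are admissible. After multiplying $X$ by a positive number,
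$$
X_1\le\eta^2I,\qquad X_2\ge I,\qquad\text{where }\ \eta^2=\kappa^{-1/(d-1)}\le1/2 .
$$
We suppress the index $k$, and $B_{12}^*$ means $(B_{12})^*$. The symbol $O(a)$ stands for a matrix of norm at most $Ca$. In an expression that depends on $k$, it stands for a family of matrices whose squared norms add up to at most $Ca^2$. By the Cauchy--Schwarz inequality, $\sum_kO(a)O(a')=O(aa')$.

In the notation of Proposition \ref{prop-close}, the matrices $E_k$ and $E_0$ vanish outside the lower left block. There they equal $B_{21}$ and
$$
F=A_{21}-\sum_kB_{22}B_{21},
$$
respectively. It is therefore enough to prove that $B_{21}=O(\eta)$ and $F=O(\eta)$.

Applying \eqref{herm} to each of the two admissible forms gives
\begin{gather}
\label{formI}
B+B^*=O(1),\qquad L(I)=O(1),\\
\label{formX}
XB+B^*X=X^{1/2}O(1)X^{1/2},\qquad L(X)=X^{1/2}O(1)X^{1/2}.
\end{gather}
Also, every $(d-j)$-by-$j$ matrix $T$ satisfies
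\begin{equation}
\label{sylv}
|T|\le2\,|T-X_2^{-1}TX_1| .
\end{equation}

The lower left block of the first relation in \eqref{formX} is
\begin{equation}
\label{B21}
X_2B_{21}+B_{12}^*X_1=X_2^{1/2}O(\eta).
\end{equation}
By \eqref{formI}, $B_{12}^*=-B_{21}+O(1)$. Hence $B_{21}-X_2^{-1}B_{21}X_1=O(\eta)$. Using \eqref{sylv}, then \eqref{formI}, and then \eqref{B21} again, we obtain
\begin{equation}
\label{Bsmall}
B_{21}=O(\eta),\qquad B_{12}=O(1),\qquad X_2^{1/2}B_{21}=O(\eta).
\end{equation}

Put $\tilde F=A_{12}^*+\sum_kB_{12}^*B_{11}$. Then
$$
L(I)_{21}=F+\tilde F+\sum_k(B_{22}+B_{22}^*)B_{21},
$$
so $\tilde F=-F+O(1)$. Similarly,
\begin{align*}
L(X)_{21}=X_2F+\tilde FX_1&+\sum_kB_{12}^*(X_1B_{11}-B_{11}X_1)\\
&+\sum_k(X_2B_{22}+B_{22}^*X_2)B_{21}.
\end{align*}
Multiply this equality on the left by $X_2^{-1}$. By \eqref{formX}, the left side becomes $O(\eta)$. The first sum is $O(\eta^2)$, because
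$$
X_1B_{11}-B_{11}X_1=(X_1B_{11}+B_{11}^*X_1)-(B_{11}+B_{11}^*)X_1=O(\eta^2).
$$
The second sum becomes $\sum_kX_2^{-1/2}O(1)X_2^{1/2}B_{21}$, which is $O(\eta)$ by \eqref{Bsmall}. Thus $F-X_2^{-1}FX_1=O(\eta)$, and \eqref{sylv} gives $F=O(\eta)$.
\end{proof}

The top exponent of a block triangular system is the larger of the top exponents of its two diagonal blocks \cite{FK}. So $\lambda(S')=\max_i\lambda(S_i)$. Put $\mu_i=\mu(S_i)$. Since $j\mu_1+(d-j)\mu_2=0$,
$$
|\mu_i|\le|\mu_1-\mu_2|\le d\max(\mu_1,\mu_2)\le d\,\lambda(S').
$$
Consequently,
\begin{equation}
\label{tri}
\lambda(S')\asymp|\mu_1-\mu_2|+\big(\lambda(S_1)-\mu_1\big)+\big(\lambda(S_2)-\mu_2\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th-order}]
We may assume $S=S^\circ$, and we use induction on $d$. If $\kappa\le2^d$, the statement follows from \eqref{main1}. Otherwise, put $a=\beta/\ln(e\kappa)$. By \eqref{Lambda}, \eqref{tri} and the induction hypothesis, $\Lambda(S)\asymp a+\lambda(S')$. Proposition \ref{prop-split} gives $\lambda(S)\le\lambda(S')+Ca$. The same proposition and Theorem \ref{th-ct} give
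$$
a+\lambda(S')\le\lambda(S)+Ca\le C\lambda(S).
$$
Hence $\lambda(S)\asymp a+\lambda(S')$.
\end{proof}

\begin{proof}[Proof of \eqref{main2}]
Again let $S=S^\circ$. For $r>\beta$, apply \eqref{herm} in a basis where the form $R_rI$ is Euclidean. This gives $\sigma^2\le dr/2$, and so $\lambda+\sigma^2\le C\beta$.

The opposite inequality is proved by induction on $d$. For $d=1$ we have $\beta=0$. Let $d\geq2$ and $\kappa>2^d$. We first show that
\begin{equation}
\label{betatri}
\beta(S')\le C\big(\lambda(S')+\sigma(S')^2\big).
\end{equation}
Let $G_i$ be the fundamental matrix of $S_i$. The Kronecker sum of $S'$ is block triangular, and its diagonal blocks generate the semigroups $\bE\,\overline{G_i(t)}\otimes G_l(t)$. By the Cauchy--Schwarz inequality, $\beta(S')$ is at most the larger of the exponential growth rates of $\bE|G_i(t)|^2$, $i=1,2$.

Write $G_i(t)=\exp(\mu_it+\bld{b}_i\cdot\bld{w}(t))\,G_i^\circ(t)$, where $\bld{b}_i\in\bR^m$ consists of the numbers $b_k$ for $S_i$. By \eqref{res1} and \eqref{mom}, the growth rate of $\bE|G_i^\circ(t)|^4$ is at most $4d\beta(S_i)$. Another application of the Cauchy--Schwarz inequality yields
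$$
\beta(S')\le\max_i\big(2\mu_i+4|\bld{b}_i|^2+2d\beta(S_i)\big).
$$
For a unit vector $\bld{h}\in\bR^m$, the number $\bld{h}\cdot\bld{b}_i$ is an average of real parts of eigenvalues of $\sum_kh_kB_k'$. So $|\bld{b}_i|\le\sigma(S')$ and $\sigma(S_i)\le2\sigma(S')$. The induction hypothesis and \eqref{tri} now give \eqref{betatri}.

By \eqref{betatri} and Proposition \ref{prop-split},
$$
\beta\le C(\lambda+\sigma^2)+\frac{C\beta}{\ln(e\kappa)} .
$$
If $\kappa$ exceeds a suitable $\kappa_0(d)\ge2^d$, the last term is at most $\beta/2$ and can be absorbed. If $\kappa\le\kappa_0(d)$, then $\beta\le C\lambda$ by \eqref{main1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-laws}]
Fix $d$ and $m$. By the Tarski--Seidenberg theorem, $\mu,\beta,\kappa$ are semialgebraic functions of the real and imaginary parts of the coefficients. The set of pairs consisting of a system and an allowed choice in \eqref{split} is also semialgebraic. So the choices can be made semialgebraically \cite[Chapter 6]{vdD2}. Unfolding \eqref{Lambda} and omitting the terms with infinite $\kappa$ gives
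$$
\Lambda=a_0+\sum_{i=1}^{d-1}\frac{a_i}{\ln(e\kappa_i)},
$$
with finite semialgebraic functions $a_i\ge0$ and $\kappa_i\ge1$.

For small $\eps>0$, a semialgebraic function of $S(\eps)$ is a globally subanalytic function of $\eps$. Such a function either vanishes for all small $\eps$ or is asymptotic to a non-zero multiple of a rational power of $\eps$ \cite{vdD1}. Thus each $\ln(e\kappa_i)$ has order $1$ or $|\ln\eps|$. Each term of $\Lambda$ is zero or has order $\eps^q$ or $\eps^q/|\ln\eps|$, with its own rational $q$. By Theorem \ref{th-order}, $\lambda-\mu$ has the order of the largest term.

If $\sigma=0$, then $\lambda-\mu\asymp\beta$, and $\beta$ is zero or has the order of a power of $\eps$. If $S(\eps)$ is irreducible, then $\kappa$ is finite and hence bounded by a power of $\eps$. In this case \eqref{main1} gives $c\beta/|\ln\eps|\le\lambda-\mu\le\beta/2$, which identifies $q$.
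\end{proof}

\section{Examples and Further Discussions}
\label{secEx}

As a first example, consider the scalar It\^o equation
$$
y^{(d)}+a_1y^{(d-1)}+\cdots+a_dy=s\,y\,\dot w,\qquad d\ge2,
$$
with complex coefficients and $s\neq0$. Here $A$ is the companion matrix and $B=s\,\bld{e}_d\bld{e}_1^{\top}$ is nilpotent. So $\sigma=0$ and $\mu=-\Re a_1/d$. Let $h(t)=\bld{e}_1^{\top}e^{tA}\bld{e}_d$ be the impulse response. The matrix $\overline{B}\otimes B$ has rank one, and so the eigenvalues of $C_{A,B}$ in the half-plane $\Re z>2\bld{\alpha}(A)$ are the solutions of
$$
|s|^2\int_0^\infty e^{-zt}|h(t)|^2\,dt=1 .
$$
On the real half-line $z>2\bld{\alpha}(A)$, the integral decreases from $\infty$ to $0$. There is exactly one real solution $z_0$, and no solution has a larger real part. By \eqref{main2},
$$
\lambda-\mu\asymp z_0-2\mu,
$$
uniformly in $a_1,\ldots,a_d$ and $s$.

Suppose now that $A$ is fixed, its eigenvalues are purely imaginary, and $n$ is their largest multiplicity. Then the integral has order $z^{1-2n}$ as $z\downarrow0$, and $\lambda$ has order $|s|^{2/(2n-1)}$ as $s\to0$. For $d=2$ this recovers the classical powers $2$ and $2/3$ \cite{AM,PW}.

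Next, consider stabilization by noise. Take the Stratonovich equation
$$
d\bld{x}=A_0\bld{x}\,dt+\frac1\eps\sum_kJ_k\bld{x}\circ dw_k,\qquad J_k^*=-J_k .
$$
Arnold, Crauel and Wihstutz \cite{ACW} showed that, for real $A_0$, suitable strong skew-symmetric noise brings $\lambda$ arbitrarily close to $\mu=\tr A_0/d$. Since $\sigma=0$, Theorem \ref{th-main} gives the rate for every choice of the $J_k$, however degenerate. With $A,B_k$ the It\^o coefficients,
$$
\lambda-\mu\asymp\bld{\alpha}(C_{A,B})-2\mu .
$$
Thus $\lambda\to\mu$ if and only if the mean-square exponent tends to $2\mu$. Unless both sides vanish, their common order is a power of $\eps$, given by a slope of the Newton polygon of the characteristic polynomial of $C_{A,B}-2\mu I$.

The last example shows that the logarithm in \eqref{main1}, the term $\sigma^2$ in \eqref{main2}, and the logarithmic case of Corollary \ref{cor-laws} are all needed. Let
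$$
A=\begin{pmatrix}1/2&-\eps\\ \eps&1/2\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$
The system is unimodular, $\sigma=1$, and $L(I)=2I$. So $\beta=2$ by \cite{Lot}. For $\eps=0$ we have $G=\mathrm{diag}(e^{w},e^{-w})$ and $\lambda=0$. Proposition \ref{prop-close} then gives $\lambda\le C/|\ln\eps|$ for small $\eps>0$. For such $\eps$ the system is irreducible, and so $\kappa$ is bounded by a power of $\eps$. By \eqref{main1},
$$
\lambda\asymp\frac1{\ln(e\kappa)}\asymp\frac1{|\ln\eps|} .
$$
This is the singularity known from disordered chains \cite{CGG,DSS}. By Corollary \ref{cor-laws}, it is the only correction to the order of a power law that a meromorphic family can produce, in any dimension.

Theorem \ref{th-order} also gives a stability test: the system is almost surely exponentially stable if $-\mu>C\Lambda$, and $\lambda>0$ if $-\mu<c\Lambda$. If $\lambda_d$ is the smallest Lyapunov exponent, then $\lambda-\mu\le\lambda-\lambda_d\le d(\lambda-\mu)$. So the width of the whole Lyapunov spectrum has order $\Lambda$ as well.

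Two questions are not settled here. The proofs make no attempt to find the best dependence of the constants on $d$. Also, Corollary \ref{cor-laws} gives only the order of $\lambda-\mu$; it does not assert that the ratio to $\eps^q$ or $\eps^q/|\ln\eps|$ has a limit.

\end{document}
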